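\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Rcap}{\bar R^{\mathrm{cap}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}

\title{The Price of Pooling E-Posteriors Symmetrically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $K$ independent studies of fixed size publishes one e-posterior. These
are merged, at each parameter value, by a symmetric increasing function that is
valid for all independent e-values. We show that in every smooth parametric
model, however the e-posteriors and the function are chosen, the resulting
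squared error risk assessment is at least of order $K^{-1/2}$ rather than
$K^{-1}$ (in probability, with the parameter drawn from any density). For normal
means a product attains this order. We also bound the expected volume of the
resulting confidence sets in terms of the mixture curvature of the model. On
relatively compact parameter sets, and at confidence levels above one half, the
constant is sharp for normal means and for non-Bernoulli one-dimensional
exponential families. In contrast, for a bounded normal mean, p-values pooled
under the same restrictions do attain the rate $K^{-1}$.
\end{abstract}

\section{Introduction and Overview}

Independent Bayesian studies are easy to combine. One multiplies the published
posteriors and corrects for the priors, and nothing is lost by not having the raw
data. The \emph{e-posterior} of Gr\"unwald (2023) seems to share this property.
It summarizes a study by one function of the parameter, from which risk bounds
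with frequentist validity can be read off, and a product of independent
e-posteriors is again an e-posterior. For a single study with $n$ standard normal
errors, Gr\"unwald obtains the squared error bound $1.45/n$, close to the minimax
risk $1/n$. He also envisages multiplying e-values across studies, and asks which
e-collection one ought to use. One would hope that a good choice, combined if
necessary by something cleverer than the product, turns $K$ such studies into a
bound of order $1/(nK)$.

\paragraph{The Price of Pooling}
We show that this is impossible for increasing rules that treat the studies
symmetrically. The best order for a normal mean is $1/(n\sqrt K)$, so that $K$
studies are worth about $\sqrt K$. The lower bound $K^{-1/2}$ holds in every
smooth model.

Here is the intuition. Suppose all studies use the same e-variable $S_\theta$.
Under $\theta+u$ its mean is at most $1+bu+O(u^2)$ for some $b$. On one side of
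$\theta$ the excess over $1$ is thus $O(u^2)$, and $K$ studies can detect it only
if $u^2\gtrsim K^{-1/2}$. There is an obvious way to try to escape: let half of
the studies look to the left and half to the right, and let each reveal its
direction through the values that its e-variable takes. Our main technical result
is that no symmetric merging function can profit from any scheme of this kind.

\paragraph{Formal Definitions}
Let $\{P_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\reals^d$ open, be the
model for the data of one study. The data $Y_1,\dots,Y_K$ of the $K$ studies are
i.i.d., and we also write $P_\theta$ for their joint law. Study $i$ has its own
\emph{e-collection}: functions $S_{i,\theta}$ with values in $[0,\infty)$ and
$\E_\theta[S_{i,\theta}(Y_i)]\le1$. A study may ignore part of its data, so
unequal but bounded study sizes are included.

Following Vovk and Wang (2021), who say `ie-merging', we call a Borel function
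$F:[0,\infty)^K\to[0,\infty)$ a \emph{merging function} if it is (weakly)
increasing in each argument and $\E[F(X_1,\dots,X_K)]\le1$ for all independent
nonnegative $X_i$ with $\E[X_i]\le1$. It is \emph{symmetric} if it is invariant
under permutations of its arguments. A \emph{pooled e-posterior} is
\begin{equation}\label{eq:pool}
\bar P(\theta\mid Y^K):=1/T_\theta,\qquad
T_\theta:=F_\theta\bigl(S_{1,\theta}(Y_1),\dots,S_{K,\theta}(Y_K)\bigr),
\end{equation}
where each $F_\theta$ is a symmetric merging function. Everything in
\eqref{eq:pool} may depend on $K$ and on the model. We take the model densities
and $T_\theta$ to be jointly measurable, and probability spaces to be complete.

For squared error, the best e-posterior risk assessment and its capped version
(Gr\"unwald, 2023) are
\[
\bar R:=\inf_{a\in\reals^d}\sup_{\theta\in\Theta}\bar P(\theta\mid Y^K)|\theta-a|^2,
\qquad
\Rcap:=\inf_{a\in\reals^d}\sup_{\theta\in\Theta}
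\min\{1,\bar P(\theta\mid Y^K)\}|\theta-a|^2 .
\]
For $0<\alpha<1$, Markov's inequality shows that
$C_\alpha:=\{\theta:\bar P(\theta\mid Y^K)>\alpha\}$ is a $(1-\alpha)$-confidence
set. Clearly
\begin{equation}\label{eq:diam}
\bar R\ \ge\ \Rcap\ \ge\ \alpha\,(\diam C_\alpha)^2/4 .
\end{equation}

\begin{definition}{\bf [Smoothness; Curvature]}
The model is \emph{smooth} if, at each $\theta$, we have
$P_{\theta+u}\ll P_\theta$ for small $u$ and
\begin{equation}\label{eq:smooth}
\frac{dP_{\theta+u}}{dP_\theta}
=1+u^\top\dot\ell_\theta+\tfrac12u^\top H_\theta u+o(|u|^2)
\quad\text{in }L^2(P_\theta),
\end{equation}
where the score $\dot\ell_\theta$ has a finite sixth moment and the symmetric
matrix $H_\theta$ has square integrable entries. Both then have mean zero. We set
\[
\kappa(\theta):=\sup\bigl\{\det\E_\theta[gH_\theta]\ :\
\E_\theta[g^2]\le1,\ \E_\theta[g\dot\ell_\theta]=0,\
\E_\theta[gH_\theta]\succeq0\bigr\}.
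\]
\end{definition}
For $d=1$, $\kappa$ is the norm of the part of $\ddot p_\theta/p_\theta$ that is
orthogonal to the score. This is the Fisher information times the \emph{mixture
curvature} (Amari, 1985), the counterpart of Efron's (1975) statistical
curvature.

\paragraph{Contents of this Paper}
Section~\ref{sec:half} proves that every symmetric merging function is blind to
half of all small perturbations of the data distribution.
Section~\ref{sec:price} derives the lower bounds and states when they are
attained. Section~\ref{sec:escape} shows how the rate $K^{-1}$ returns for normal
means if one pools p-values, gives up symmetry, or publishes $d+1$ e-posteriors.
Section~\ref{sec:disc} discusses earlier work. The asymptotic arguments are in
the Supplementary Material. We begin with our running examples.

\subsection{Examples of Models and Merging Functions}

\begin{example}{\bf [Symmetric Merging Functions]}
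The product, the average, the U-statistics of Vovk and Wang (2021) and all
mixtures over $\lambda\in[0,1]$ of $\prod_i(1-\lambda+\lambda x_i)$ are symmetric
merging functions. So is $\one\{G\le\alpha\}/\alpha$ for any symmetric decreasing
$G$ that turns independent e-values into a p-value. Our results on $C_\alpha$
therefore also apply to rules such as those of Ming et al.\ (2026a,b).
\end{example}

\begin{example}{\bf [Normal Location]}\label{ex:normal}
Let $Y_i\sim N(\theta,I_d/n)$ and $Z=\sqrt n(Y_i-\theta)$. Then
$H_\theta=n(ZZ^\top-I_d)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:trace}
\operatorname{tr}\E_\theta[gH_\theta]\le n\sqrt{2d}
\quad\text{whenever }\E_\theta[g^2]\le1 .
\end{equation}
The function $g_\theta=(|Z|^2-d)/\sqrt{2d}$ is orthogonal to the score and has
$\E_\theta[g_\theta H_\theta]=n\sqrt{2/d}\,I_d$. By the arithmetic-geometric mean
inequality, $\kappa=(n\sqrt{2/d})^d$.

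For $d=1$, the two-point e-variable behind Gr\"unwald's bound $1.45/n$ is
$e^{-1}\cosh(\sqrt2Z)$. Its expected logarithm is continuous in $\theta$ and, by
Jensen's inequality, negative at the true $\theta_0$. Hence, for small fixed $h$,
the product of $K$ such e-posteriors tends to infinity at both $\theta_0\pm h$.
Almost surely $\bar R\to\infty$ and $\liminf\Rcap\ge h^2$.
\end{example}

\begin{example}{\bf [Exponential Families]}\label{ex:exp}
Let $Y_i$ be the sufficient statistic of a regular one-dimensional exponential
family, with mean $\theta$ and variance $V(\theta)$. The model is smooth, and
differentiation gives $H_\theta=q_\theta/V(\theta)^2$ with
\[
q_\theta(y)=(y-\theta)^2-V'(\theta)(y-\theta)-V(\theta).
\]
The third and fourth cumulants are $VV'$ and $V(VV')'$. It follows that
$q_\theta$ is orthogonal to the score and that
$\E_\theta[q_\theta^2]=V^2(2+V'')$. Thus $\kappa=\sqrt{2+V''}/V$. This is
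positive unless $Y_i$ takes only two values, which we call the Bernoulli case.
Outside that case we put $g_\theta=q_\theta/(V\sqrt{2+V''})$. For a binomial
proportion, $\kappa=\sqrt{2n(n-1)}/(\theta(1-\theta))$.
\end{example}

\section{Symmetric Merging is One-Sided}\label{sec:half}

\begin{proposition}{\bf [Half-Space Property]}\label{prop:half}
There is a universal constant $C$ such that the following holds. Let $K\ge3$, let
$0<\eta\le1/4$, and let $S_1,\dots,S_K$ be e-variables for a distribution $P$.
There is a $P$-integrable function $\psi$ such that, whenever
\[
dQ=(1+\phi)\,dP,\qquad|\phi|\le\eta,\qquad\E_P[\phi]=0,\qquad\E_P[\phi\psi]\le0,
\]
every symmetric merging function $F$ and every $\alpha\in(0,1)$ satisfy
\begin{equation}\label{eq:half}
Q^K\bigl(F(S_1(Y_1),\dots,S_K(Y_K))\ge1/\alpha\bigr)
\le\alpha+C\sqrt\eta\,\log^2K .
\end{equation}
\end{proposition}

\paragraph{Insurance Interpretation}
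Under $Q$ some of the $S_i$ may have mean above $1$, while others have mean below
$1$. The proof lets them insure each other. With small probability, a study hands
its value to a common fund and receives a fresh draw from the fund in return. This
can be arranged so that every study again holds an e-variable. If the fund pays
out slightly more than it takes in, then the sorted new values very likely
dominate the sorted old ones, and a symmetric increasing $F$ can only go up. The
extra payout is financed by a change of distribution too small to be detected.

\medskip
\begin{proof}
Write $\E$ for expectation under $P$, and $C$ for universal constants. Put
\[
L=\log K,\qquad\epsilon=50\sqrt\eta\,L^{3/2},\qquad N=(\epsilon/\eta)^2\ge1 .
\]
Let $D_i=S_i(Y_i)-\E[S_i]$. Then $D_i\ge-1$ and $S_i(Y_i)\le1+D_i$, so it
suffices to prove \eqref{eq:half} for $F(1+D_1,\dots,1+D_K)$.

\emph{Step 1: choosing a scale.}
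Every centered law on $\reals$ is a mixture of centered laws supported on at most
two points (Kallenberg, 2002, Lemma 14.4). We can therefore draw a label $\xi_i$
from a kernel given $D_i$ so that, under $P$ and given $\xi_i$, the variable $D_i$
is centered and takes at most two values. We use the same kernel under $Q$. Let
$r_i$ be the distance between the two values and $\pi_i$ the product of their
conditional probabilities, with $r_i=\pi_i=0$ if there is one value. Then
$\E[D_i^2\mid\xi_i]=r_i^2\pi_i$. Since $D_i\ge-1$, the upper value has probability
at most $1/r_i$, so $\pi_i\le1/r_i$.

Let $\sigma^2(t)=\sum_i\E[D_i^2\one\{r_i\le t\}]$ and $j_0=\lceil\log_2K\rceil$.
Let $r$ be the largest of the numbers $2^j$, $|j|\le j_0$, with
$\sigma^2(r)\ge Nr^2$. If there is none, put $r=2^{-j_0}$ and call this the
\emph{degenerate case}. In both cases, for $r<2^j\le2^{j_0}$,
\[
\sum_i\E[\pi_i\one\{2^{j-1}<r_i\le2^j\}]\le4^{1-j}\sigma^2(2^j)<4N .
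\]
Also $\sum_i\E[\pi_i\one\{r_i>2^{j_0}\}]\le1$. With $B_i=\{r_i\le r\}$ we obtain
\begin{equation}\label{eq:tail}
\sum_i\E[\pi_i\one_{B_i^c}]\le8j_0N+1\le CNL .
\end{equation}
Write $\sigma=\sigma(r)$, and define the bounded function
$\psi(y)=\sum_i\E[D_i\one_{B_i}\mid Y_i=y]$.

\emph{Step 2: an undetectable change.}
Fix $\phi$ as in the statement. Relative to its law under $P$, the pair
$(D_i,\xi_i)$ has density $1+\phi_i$ under $Q$, where
$\phi_i=\E[\phi(Y_i)\mid D_i,\xi_i]$. By assumption,
\begin{equation}\label{eq:sign}
\sum_i\E[\phi_iD_i\one_{B_i}]=\E[\phi\psi]\le0 .
\end{equation}
On $B_i^c$ put $\phi_i^*=\E[\phi_i\mid\xi_i]$. On $B_i$ put
$\phi_i^*=\phi_i-\epsilon D_i/\sigma$, or $\phi_i^*=\phi_i$ in the degenerate
case. Then $\E[\phi_i^*]=0$. Moreover $|\phi_i^*|\le2\eta$, because
$r/\sigma\le\eta/\epsilon$ in the nondegenerate case. Let $Q^*$ be the product law
with densities $1+\phi_i^*$. The conditional variance of $\phi_i$ given $\xi_i$ is
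at most $4\eta^2\pi_i$, so \eqref{eq:tail} gives
\[
\sum_i\E\Bigl[\frac{(\phi_i^*-\phi_i)^2}{1+\phi_i}\Bigr]
\le\tfrac43(\epsilon^2+C\eta^2NL)\le C\epsilon^2L .
\]
This sum of $\chi^2$-divergences bounds the Kullback--Leibler divergence between
the two product laws. By Pinsker's inequality their total variation distance is at
most $C\sqrt\eta L^2$. We may therefore work under $Q^*$, with expectation $\E^*$.

In the degenerate case, $\E^*[D_i]=\E[\phi_iD_i\one_{B_i}]\le\eta/K$. Replace each
$1+D_i$ by $0$ independently with probability $\eta/K$. This yields independent
e-variables, and changes nothing with probability at least $1-\eta$. Markov's
inequality then gives \eqref{eq:half}. From now on assume the nondegenerate case.

\emph{Step 3: the fund.}
Let $\gamma_i=(2\eta+\phi_i^*)\one_{B_i}\in[0,4\eta]$. The remainder
$1+\phi_i^*-\gamma_i$ is a nonnegative function of $\xi_i$ alone. Independently
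for each $i$, \emph{mark} study $i$ with conditional probability
$\gamma_i/(1+\phi_i^*)$, and let $M_i$ indicate the mark. From
$\E[D_i\mid\xi_i]=0$ and \eqref{eq:sign},
\begin{equation}\label{eq:means}
\E^*[(1-M_i)D_i]=0,\qquad
\sum_i\E^*[M_iD_i]=\sum_i\E[\gamma_iD_i]\le-\epsilon\sigma .
\end{equation}
Let $G(t)=\sum_iQ^*(M_i=1,D_i\le t)$. This is the distribution function of a
measure on $[-\min\{1,r\},r]$ of total mass $m\in(0,4\eta K]$. Chebyshev's
inequality gives
\begin{equation}\label{eq:cheb}
\max\{G(-t),\,m-G(t)\}\le4\eta\min\{K,\sigma^2/t^2\},\qquad t>0 .
\end{equation}

We now shift $G$ upwards. Let $s=2\sqrt L$, and let $h(u)=\sqrt u-\sqrt{m-u}$,
which increases on $[0,m]$. Define $u_j$ by $h(u_j)=h(0)+js$ for
$0\le j\le j_1:=\lfloor2\sqrt m/s\rfloor$, and put $u_{-1}=0$. For $t<r$, let
$j(t)$ be the largest $j\le j_1$ with $u_j\le G(t)$, and set
$\tilde G(t)=u_{j(t)-1}$. For $t\ge r$ set $\tilde G(t)=m$. Then $\tilde G\le G$,
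and $\tilde G/m$ is a distribution function on $[-\min\{1,r\},r]$.

By construction $h(G)-h(\tilde G)\le2s$. Hence both $\sqrt G-\sqrt{\tilde G}$ and
$\sqrt{m-\tilde G}-\sqrt{m-G}$ are at most $2s$, so that
\[
G-\tilde G\le4s\sqrt G\qquad\text{and}\qquad G-\tilde G\le4s\sqrt{m-G}+4s^2 .
\]
Use the first bound for $t<0$ and the second for $t>0$. By \eqref{eq:cheb} and
$r\le\sigma\eta/\epsilon\le\sigma$,
\begin{align*}
\int t\,d\tilde G-\int t\,dG=\int_{-r}^r(G-\tilde G)\,dt
&\le16s\sqrt\eta\int_0^\sigma\min\{\sqrt K,\sigma/t\}\,dt+4s^2r\\
&\le\bigl(32\sqrt{\eta L}\,(1+L/2)+16L\eta/\epsilon\bigr)\sigma\ \le\ \epsilon\sigma .
\end{align*}
By \eqref{eq:means}, the law $\tilde G/m$ thus has mean at most $0$. Let $U_i'$ be
fresh independent uniform variables on $(0,m)$ and let
$D_i'=\tilde G^{-1}(U_i')$, using the left-continuous inverse. Then
\[
X_i:=1+(1-M_i)D_i+M_iD_i',\qquad i=1,\dots,K,
\]
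are independent and nonnegative, and have mean at most $1$.

\emph{Step 4: domination.}
For marked $i$, draw $U_i$ uniformly from $[G(D_i-),G(D_i)]$. This is the
randomized probability integral transform for $G/m$, so $D_i=G^{-1}(U_i)$ almost
surely and $\sum_iQ^*(M_i=1,U_i\le u)=u$ for $0\le u\le m$. Fix $1\le j\le j_1$
and consider the independent variables
\[
Z_i=M_i\bigl(\one\{U_i\le u_j\}-\one\{U_i'\le u_{j-1}\}\bigr).
\]
Their totals $A_\pm=\sum_iQ^*(Z_i=\pm1)$ satisfy
\[
A_+-A_-=u_j-u_{j-1},\qquad
A_+\le\min\{u_j,m-u_{j-1}\},\qquad A_-\le\min\{u_{j-1},m-u_j\}.
\]
Dividing the identity by $\sqrt{A_+}+\sqrt{A_-}$ gives
\[
\sqrt{A_+}-\sqrt{A_-}\ge
\max\bigl\{\sqrt{u_j}-\sqrt{u_{j-1}},\ \sqrt{m-u_{j-1}}-\sqrt{m-u_j}\bigr\}\ge s/2 .
\]
Chernoff's bound now yields
\[
Q^*\Bigl(\sum_iZ_i<0\Bigr)
\le\inf_{\lambda>0}e^{A_+(e^{-\lambda}-1)+A_-(e^\lambda-1)}
=e^{-(\sqrt{A_+}-\sqrt{A_-})^2}\le1/K .
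\]
So, except with probability $j_1/K\le2\sqrt\eta$, all these sums are nonnegative.
In that event, for every $t<r$ and counting marked indices only,
\[
\#\{D_i'\le t\}=\#\{U_i'\le u_{j(t)-1}\}\le\#\{U_i\le u_{j(t)}\}\le\#\{D_i\le t\}.
\]
For $t\ge r$ the outer counts are equal. Each order statistic of $(X_i)$ is then
at least the corresponding one of $(1+D_i)$. As $F$ is symmetric and increasing,
$F(X_1,\dots,X_K)\ge F(1+D_1,\dots,1+D_K)$. Markov's inequality for
$F(X_1,\dots,X_K)$ completes the proof.
\end{proof}

If all studies use the same $S$, the proposition is immediate with $\psi=S$, and
neither symmetry nor monotonicity is needed. For a common e-collection, our lower
bounds therefore hold for \emph{every} statistic $T_\theta$ of the raw data that
is an e-variable under $Q^K$ whenever $\E_Q[S_\theta]\le1$.

\section{Lower Bounds and their Attainment}\label{sec:price}

Fix a smooth model and a pooled e-posterior for each $K$. Let $\Phi$ be the
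standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Let
$\mathcal V_\theta\subset L^2(P_\theta)$ be the span of the entries of
$\dot\ell_\theta$ and $H_\theta$. Near $\theta$, the distance from the model to
the half-space of Proposition~\ref{prop:half} is governed by a quadratic, and this
distance limits the evidence against $\theta$.

\begin{proposition}{\bf [Power Envelope]}\label{prop:env}
For each $\theta$ there are $g_K$ in the unit ball of $\mathcal V_\theta$ such
that, with
\[
b_K=K^{1/4}\E_\theta[g_K\dot\ell_\theta],\qquad A_K=\E_\theta[g_KH_\theta],\qquad
\mu_K(v)=b_K^\top v+\tfrac12v^\top A_Kv,
\]
we have for every $\alpha\in(0,1)$, uniformly over bounded sets of $v$,
\begin{equation}\label{eq:env}
P_{\theta+K^{-1/4}v}(\theta\in C_\alpha)\ge\Phi\bigl(z_\alpha-\mu_K(v)_+\bigr)-o(1).
\end{equation}
\end{proposition}

This is proved in Supplement~\ref{app:lower}, together with our main result. We
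write $P_W$ and $\E_W$ when $\theta$ is first drawn from $W$. The distribution $W$
only serves to average over parameters, and may be known to all parties.

\begin{theorem}{\bf [The Price of Pooling]}\label{thm:lower}
Consider any smooth model and any sequence of pooled e-posteriors
\eqref{eq:pool}. Let $W$ have a Lebesgue density $w$ on $\Theta$.
\begin{enumerate}
\item[(a)] For every positive sequence $c_K\to0$,
\[
P_W\bigl(\Rcap\le c_KK^{-1/2}\bigr)\to0,
\]
and the same holds for $\bar R$.
\item[(b)] If $w$ is continuous, then for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:vol}
\liminf_{K\to\infty}K^{d/4}\,\E_W[\vol C_\alpha]
\ \ge\ c_{d,\alpha}\int\kappa(\theta)^{-1/2}\,dW(\theta).
\end{equation}
Here $c_{d,\alpha}=\omega_d2^{d/2}\,\E[(z_\alpha+Z)_+^{d/2}]$, with $Z\sim N(0,1)$
and $\omega_d$ the volume of the unit ball, and $0^{-1/2}=\infty$.
\end{enumerate}
\end{theorem}

In our running examples these bounds are attained, as we prove in
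Supplement~\ref{app:upper}.

\begin{theorem}{\bf [Attainment]}\label{thm:upper}
\begin{enumerate}
\item[(a)] In the normal location family, the product of the e-posteriors based on
$S_\theta(y)=(1-2\lambda)^{d/2}e^{\lambda n|y-\theta|^2}$, with
$\lambda=(4Kd)^{-1/2}$, satisfies, uniformly in $\theta$ as $K\to\infty$,
\[
\E_\theta[\bar R]\le\Bigl(\frac2{\sqrt e}+o(1)\Bigr)\frac{\sqrt d}{n\sqrt K}.
\]
\item[(b)] Consider the normal location family or a non-Bernoulli family from
Example~\ref{ex:exp}. Let $\Theta$ have compact closure in the full parameter
space, and fix $\alpha<1/2$. There are pooled e-posteriors, based on one
e-collection common to all studies and all $K$, such that
\[
K^{d/4}\,\E_\theta[\vol C_\alpha]\to c_{d,\alpha}\,\kappa(\theta)^{-1/2}
\]
boundedly in $\theta\in\Theta$. They attain equality in \eqref{eq:vol} for every
$W$.
\end{enumerate}
\end{theorem}

\begin{example}{\bf [Normal Location, Example~\ref{ex:normal} Continued]}
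For $d=1$, the best pooled $95\%$ confidence set has asymptotic expected length
about $2.9\,n^{-1/2}K^{-1/4}$. The raw data give $3.9\,n^{-1/2}K^{-1/2}$.

The factor $\sqrt d$ in Theorem~\ref{thm:upper}(a) is also needed. Fix $\theta$.
By \eqref{eq:trace}, $A_K$ has an eigenvalue of at most $n\sqrt{2/d}$. Take a
corresponding eigenvector $v$ with $n|v|^2=\sqrt{d/2}$ and $b_K^\top v\le0$, so
that $\mu_K(v)\le1/2$. Under $\theta+K^{-1/4}v$, the set $C_{0.1}$ contains both
$\theta$ and the true parameter with probability at least
$\Phi(z_{0.1}-\frac12)-0.1-o(1)$, which eventually exceeds $2/3$. In that event
$\Rcap\ge\sqrt d/(60n\sqrt K)$ by \eqref{eq:diam}.
\end{example}

\begin{example}{\bf [No Curvature, No Polynomial Rate]}\label{ex:flat}
In the Bernoulli model, $dP_{\theta+u}/dP_\theta=1+u\dot\ell_\theta$ exactly, and
$\dot\ell_\theta$ is bounded. On one side of $\theta$ the model itself then lies
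in the half-space. As a result, Theorem~\ref{thm:lower}(a) holds with
$(\log K)^{-8}$ in place of $K^{-1/2}$; see Supplement~\ref{app:lower}. Pooling
one e-posterior per Bernoulli observation gives no polynomial rate at all.
\end{example}

\section{Three Ways to Recover the Parametric Rate}\label{sec:escape}

One might suspect that the loss comes from reducing a study to one number per
$\theta$ and combining these numbers monotonically. The first example shows that
it does not.

\begin{example}{\bf [Pooling P-Values]}\label{ex:p}
Take the normal location family with $\Theta$ a bounded interval, and let
$Z_i=\sqrt n(Y_i-\theta)$. Every study reports the p-value
\[
p_{i,\theta}=\tfrac14\ \text{ if }Z_i>z_{1/4},\qquad
p_{i,\theta}=\tfrac34\ \text{ if }Z_i<0,\qquad
p_{i,\theta}=1\ \text{ otherwise}.
\]
With $N_\gamma=\#\{i:p_{i,\theta}\le\gamma\}$, put
\[
T_\theta=\frac12\sum_{\gamma\in\{1/4,\,3/4\}}
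\exp\Bigl(\frac{N_\gamma-\gamma K}{\sqrt K}-\frac18\Bigr).
\]
This rule is symmetric and decreasing in the p-values. By Hoeffding's lemma it
gives an e-variable for all independent p-values.

Let $\theta_0$ be true, so that $Z_i\sim N(h,1)$ with $h=\sqrt n(\theta_0-\theta)$.
The probability that $p_{i,\theta}\le1/4$ has positive derivative in $h$. The
probability that $p_{i,\theta}\le3/4$ is $1-\Phi(z_{1/4}-h)+\Phi(-h)$, which has
negative derivative for $h\le0$. As $\Theta$ is bounded, there is $c>0$ such that,
for each $\theta$, one of the two counts has mean at least
$\gamma K+cK|\theta-\theta_0|$. By the Dvoretzky--Kiefer--Wolfowitz inequality,
both counts are within $O_P(\sqrt K)$ of their means, uniformly in $\theta$. Hence
$\log T_\theta\ge c\sqrt K|\theta-\theta_0|-O_P(1)$ uniformly, and the e-posterior
$1/T_\theta$ has $\bar R=O_P(1/K)$.
\end{example}

The reason for the difference is that a p-value satisfies one inequality at every
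level, so different levels can look in different directions. An e-value satisfies
a single inequality.

\begin{example}{\bf [Giving up Symmetry]}
Take the normal location family with $d=1$, let $K$ be even and put
$\Delta=\sqrt{2/(nK)}$. Half of the studies use $p_{\theta+\Delta}/p_\theta$ and
half use $p_{\theta-\Delta}/p_\theta$. Multiply within each half and average the
two products. This merging function is not symmetric. If $\bar Y_\pm$ are the means
of the two halves, the products are $\exp(\pm(\bar Y_\pm-\theta)/\Delta-1/2)$.
Hence $\log T_\theta\ge|\theta-\theta_0|/\Delta-O_P(1)$ uniformly, and
$\bar R=O_P(1/(nK))$.
\end{example}

Finally, each study may publish several e-posteriors. For $d=1$, multiplying
left-sided and right-sided e-values separately and then averaging is the familiar
hedging device of Waudby-Smith and Ramdas (2024). In general the number needed is
$d+1$.

\begin{proposition}{\bf [How Many E-Posteriors?]}
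Let each study publish $J$ e-posteriors. Pool the $j$-th ones as in
\eqref{eq:pool} to get $T_\theta^{(j)}$, and use
$T_\theta=J^{-1}\sum_jT_\theta^{(j)}$.
\begin{enumerate}
\item[(a)] If the model is smooth and $J\le d$, then for every $\theta$ and every
positive $c_K\to0$ there are $\theta_K\to\theta$ with
$P_{\theta_K}(\Rcap\le c_KK^{-1/2})\to0$.
\item[(b)] In the normal location family with $J=d+1$, one can achieve
$\bar R\le C_d/(nK)$ for all data, where $C_d$ depends only on $d$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Apply Proposition~\ref{prop:env} to each $T^{(j)}$. Any $J\le d$ homogeneous
weak linear inequalities in $\reals^d$ have a nonzero solution. So there is $v_K$
of length $c_K^{1/4}$ at which all $J$ linear terms are nonpositive. Let
$\theta_K=\theta+K^{-1/4}v_K$. By a union bound,
$P_{\theta_K}(T_\theta\ge1/\alpha)\le J\alpha+o(1)$. With probability at least
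$1-(J+1)\alpha-o(1)$, both $\theta$ and $\theta_K$ lie in $C_\alpha$, and then
$\Rcap\ge\alpha\sqrt{c_K}K^{-1/2}/4$. This eventually exceeds $c_KK^{-1/2}$, and
$\alpha$ is arbitrary.

(b) Let the unit vectors $a_0,\dots,a_d$ be the vertices of a regular simplex.
Multiplying the ratios $p_{\theta+a_j/\sqrt{nK}}/p_\theta$ over the studies gives
$T_\theta^{(j)}=\exp(a_j^\top x-1/2)$, where $x=\sqrt{nK}(\bar Y-\theta)$ and
$\bar Y$ is the overall mean. The simplex has inradius $1/d$, so
$\max_ja_j^\top x\ge|x|/d$. Therefore
$\bar P(\theta\mid Y^K)\le(d+1)e^{1/2-|x|/d}$. Now take the action $\bar Y$.
\end{proof}

\section{Additional Background and Discussion}\label{sec:disc}

\paragraph{Lower Bounds for Meta-Analysis}
The closest earlier work is by Szab\'o et al.\ (2023). They consider testing a
normal mean when each study reports one real number and the reports are combined
by a H\"older continuous function. Under a moment condition they bound the squared
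separation distance from below by a multiple of
$\min\{\sqrt K,d/\log K\}\sqrt d/(nK)$. They show that this is sharp for their
class up to the logarithm, and they apply it to products and averages of e-values.
For fixed $d$ their bound is of order $1/(K\log K)$, which leaves open whether
e-values lose anything. They obtain the order $\sqrt d/(n\sqrt K)$ when $K$ is at
most about $d^2$, or when the reports carry no directional information, and they
attain it by summing $\chi^2$-statistics. Theorem~\ref{thm:upper}(a) uses that same
sum.

Theorem~\ref{thm:lower} raises the fixed-dimensional bound to $K^{-1/2}$ for all
symmetric merging functions. It allows directional e-variables, needs no
continuity, and holds in all smooth models. The distance $K^{-1/4}$ is familiar
from finite mixtures (Chen, 1995), where it also arises because first-order terms
cancel.

\paragraph{Merging Independent E-Values}
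Vovk and Wang (2021, 2024) introduced and studied merging functions for independent
e-values. Multiplication is the basis of optional continuation (Gr\"unwald et al.,
2024) and of ALL-IN meta-analysis (ter Schure and Gr\"unwald, 2022). Ming et al.\
(2026a) prove that their rule, based on elementary symmetric polynomials, stays
valid if only the average of the $K$ means is at most $1$.
Proposition~\ref{prop:half} shows that every symmetric merging function has a
local, approximate version of this property, for suitably truncated means. The
proof needs no description of the class of merging functions. Its two-point
decomposition comes from the Skorokhod embedding, and the choice of $r$ resembles
the critical index of Servedio (2007). That exactly valid tests of a mean can be
asymptotically efficient is known (Ming et al., 2026b); we give a direct
construction in Supplement~\ref{app:upper}.

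\paragraph{Conclusion and Future Work}
Andrews and Chen (2025) show that decisions based on e-posteriors form an
essentially complete class among decisions with this type of risk guarantee. Our
results show that one e-posterior per study is nevertheless an inadequate summary
for a later symmetric meta-analysis. They do not apply when the e-collection of a
study may depend on the data of earlier studies, as optional continuation permits.

Several questions remain. We have found the sharp constant for the volume of
$C_\alpha$, but only the order for $\bar R$. We have not shown that \eqref{eq:vol}
is attained outside our examples, and we have kept the model, and hence $n$ and
$d$, fixed as $K$ grows. We also do not know whether the logarithms in
\eqref{eq:half} are needed.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

S.~Amari. \emph{Differential-Geometrical Methods in Statistics}. Springer, 1985.

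I.~Andrews and J.~Chen. Certified decisions. arXiv:2502.17830, 2025.

J.~Chen. Optimal rate of convergence for finite mixture models. \emph{Annals of
Statistics}, 23:221--233, 1995.

B.~Efron. Defining the curvature of a statistical problem (with discussion).
\emph{Annals of Statistics}, 3:1189--1242, 1975.

P.~Gr\"unwald. The e-posterior. \emph{Philosophical Transactions of the Royal
Society A}, 381(2247), 2023. arXiv:2301.01335.

P.~Gr\"unwald, R.~de Heide, and W.~Koolen. Safe testing. \emph{Journal of the Royal
Statistical Society B}, 86:1091--1128, 2024.

O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, 2nd edition,
2002.

J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. Combining e-values using
demi-supermartingales. arXiv:2603.10329, 2026a.

J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. A triply efficient
finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026b.

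J.~Pratt. Length of confidence intervals. \emph{Journal of the American Statistical
Association}, 56:549--567, 1961.

R.~Servedio. Every linear threshold function has a low-weight approximator.
\emph{Computational Complexity}, 16:180--209, 2007.

B.~Szab\'o, A.~van der Vaart, L.~Vuursteen, and H.~van Zanten. Optimal testing
using combined test statistics across independent studies. arXiv:2310.19541, 2023.

J.~ter Schure and P.~Gr\"unwald. ALL-IN meta-analysis: breathing life into living
systematic reviews. \emph{F1000Research}, 11:549, 2022.

A.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

V.~Vovk and R.~Wang. E-values: calibration, combination and applications.
\emph{Annals of Statistics}, 49:1736--1754, 2021.

V.~Vovk and R.~Wang. Merging sequential e-values via martingales. \emph{Electronic
Journal of Statistics}, 18, 2024. arXiv:2007.06382.

I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by
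betting. \emph{Journal of the Royal Statistical Society B}, 86:1--27, 2024.
\par\endgroup

\appendix
\section*{Supplementary Material}
Section~\ref{app:lower} proves the lower bounds of Section~\ref{sec:price}, and
Section~\ref{app:upper} proves Theorem~\ref{thm:upper}.

\section{Proofs of the Lower Bounds}\label{app:lower}

\paragraph{Proof of Proposition~\ref{prop:env}}
Fix $\theta$, and write $\|\cdot\|$ for the norm of $L^2(P_\theta)$. Choose a basis
of $\mathcal V_\theta$ that extends a basis of the span of the scores. Truncate
each basis element at $\pm K^{1/6}$, recenter it, and extend linearly. This defines
a map $f\mapsto\tilde f$ on $\mathcal V_\theta$ with
\[
\E_\theta[\tilde f]=0,\qquad\sup|\tilde f|=O(K^{1/6})\|f\|,\qquad
\|\tilde f-f\|=o(1)\|f\| .
\]
On the span of the scores, the sixth moment improves $o(1)$ to $O(K^{-1/3})$.

Apply Proposition~\ref{prop:half} to $P_\theta$ and the $S_{i,\theta}$, with
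$\eta=K^{-1/15}$ and $K$ large. The functional $f\mapsto\E_\theta[\tilde f\psi]$ on
$\mathcal V_\theta$ is a positive multiple of $f\mapsto\E_\theta[fg_K]$, for some
$g_K\in\mathcal V_\theta$ of norm $0$ or $1$. For bounded $v$ put
\[
f=K^{-1/4}v^\top\dot\ell_\theta+\tfrac12K^{-1/2}v^\top H_\theta v
-K^{-1/2}\mu_K(v)_+\,g_K .
\]
The first two terms together have inner product $K^{-1/2}\mu_K(v)$ with $g_K$.
Hence $\E_\theta[fg_K]\le0$ and $\|f\|=O(K^{-1/4})$. In particular
$\sup|\tilde f|=O(K^{-1/12})\le\eta$ for large $K$. For
$dQ_K=(1+\tilde f)\,dP_\theta$, Proposition~\ref{prop:half} thus gives
\begin{equation}\label{eq:level}
Q_K^K(\theta\notin C_\alpha)\le\alpha+o(1).
\end{equation}

It suffices to verify \eqref{eq:env} for bounded sequences $v_K$, along
subsequences on which $g_K\to g$ and $\mu_K(v_K)_+\to\mu\in[0,\infty]$. If
$\mu=\infty$ there is nothing to prove. Otherwise $\|\tilde f-f\|=o(K^{-1/2})$, and
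\eqref{eq:smooth} shows that
\[
\frac{dP_{\theta+K^{-1/4}v_K}}{dQ_K}=1+K^{-1/2}\rho_K,\qquad
\rho_K\to\mu g\ \text{ in }L^2(P_\theta).
\]
Here $\|\mu g\|=\mu$, since $g=0$ forces $\mu=0$. Because $dQ_K/dP_\theta\to1$
uniformly, under $Q_K$ the $\rho_K$ have uniformly integrable squares, mean zero,
and variance tending to $\mu^2$. By Lindeberg's theorem and a second-order
expansion of the logarithm, the log likelihood ratio of the $K$-fold products tends
in law to $N(-\mu^2/2,\mu^2)$ under $Q_K^K$. By the Neyman--Pearson lemma and Le
Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15), tests of asymptotic
level $\alpha$ then have asymptotic power at most $\Phi(\mu-z_\alpha)$. Applying
this to \eqref{eq:level} gives \eqref{eq:env}. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:lower}(a)}
Fix $\alpha<1/4$ and a unit vector $e$. Put $h_K=K^{-1/4}$ and
$\delta_K=2\sqrt{c_K/\alpha}$. Let
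\[
E_K=\{\Rcap\le c_Kh_K^2\},\qquad
\Gamma_K=\{\theta\in\Theta:P_\theta(E_K)>4\alpha\}.
\]
We show that $W(\Gamma_K)\to0$. This gives $\limsup P_W(E_K)\le4\alpha$, which
suffices since $\alpha$ is arbitrary.

By \eqref{eq:diam}, $\diam C_\alpha\le\delta_Kh_K$ on $E_K$. So if
$\theta'\in\Gamma_K$ and $|\theta-\theta'|>\delta_Kh_K$, then
\begin{equation}\label{eq:good}
P_{\theta'}(\theta\notin C_\alpha)\ge P_{\theta'}(E_K,\ \theta'\in C_\alpha)>3\alpha .
\end{equation}
Now fix $\theta$. For a sign with $\pm b_K^\top e\le0$ we have
$\mu_K(\pm te)\le C_\theta t^2$ for all $t>0$. By Proposition~\ref{prop:env}, for
all large $K$ there is therefore a sign such that
\begin{equation}\label{eq:blind}
P_{\theta\pm th_Ke}(\theta\notin C_\alpha)\le2\alpha
\qquad\text{for all }0<t\le\sqrt{\delta_K}.
\end{equation}
Let $\Omega_K$ be the set of $\theta$ for which at least one of the two segments
$\{\theta\pm th_Ke:\delta_K<t\le\sqrt{\delta_K}\}$ meets $\Gamma_K$ in a set of
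length zero. By \eqref{eq:good} and \eqref{eq:blind}, every $\theta$ lies in
$\Omega_K$ for all large $K$. Hence $W(\Omega_K)\to1$.

Let $I$ be any segment parallel to $e$ of length $\sqrt{\delta_K}h_K$. Almost every
point of $\Gamma_K\cap\Omega_K\cap I$ lies within $\delta_Kh_K$ below the essential
supremum of $\Gamma_K\cap I$, or within $\delta_Kh_K$ above its essential infimum.
So $\Gamma_K\cap\Omega_K$ fills at most a fraction $2\sqrt{\delta_K}$ of $I$. By
Fubini's theorem its volume inside any bounded set tends to $0$. As $W$ has a
density, $W(\Gamma_K\cap\Omega_K)\to0$, and hence $W(\Gamma_K)\to0$. \hfill$\Box$

\paragraph{Proof of the Claim in Example~\ref{ex:flat}}
The preceding proof works for any $h_K\to0$ for which \eqref{eq:blind} holds. Take
$h_K=(\log K)^{-4}$, and apply Proposition~\ref{prop:half} with
$\eta=\sqrt{\delta_K}\,h_K\sup|\dot\ell_\theta|$. For one sign, all the functions
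$\phi=\pm th_K\dot\ell_\theta$ with $0<t\le\sqrt{\delta_K}$ satisfy its conditions.
The error term in \eqref{eq:half} is $O(\delta_K^{1/4})$, so \eqref{eq:blind} holds
for large $K$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:lower}(b)}
Extend $w$ by zero outside $\Theta$. As in Pratt (1961), Fubini's theorem gives
\[
K^{d/4}\,\E_W[\vol C_\alpha]=\int_\Theta I_K(\theta)\,d\theta,\qquad
I_K(\theta)=\int w(\theta+K^{-1/4}v)\,
P_{\theta+K^{-1/4}v}(\theta\in C_\alpha)\,dv .
\]
By Fatou's lemma it suffices to show that
$\liminf I_K(\theta)\ge w(\theta)c_{d,\alpha}\kappa(\theta)^{-1/2}$ whenever
$w(\theta)>0$. Pass to a subsequence that realizes the $\liminf$, on which
$g_K\to g$, and on which either $b_K$ converges, or $|b_K|\to\infty$ and
$b_K/|b_K|$ converges.

In the second case $\mu_K(v)\to-\infty$ on an open half-space. Then \eqref{eq:env}
and Fatou's lemma give $I_K(\theta)\to\infty$.

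In the first case let $b_K\to b$. Then $\E_\theta[g\dot\ell_\theta]=0$, and
$\mu_K(v)\to\mu(v)=b^\top v+\frac12v^\top Av$ with $A=\E_\theta[gH_\theta]$. Again
by \eqref{eq:env} and Fatou's lemma,
\[
\frac{\liminf I_K(\theta)}{w(\theta)}\ge\int\Phi(z_\alpha-\mu(v)_+)\,dv
=\E\bigl[\one\{z_\alpha+Z>0\}\vol\{v:\mu(v)<z_\alpha+Z\}\bigr].
\]
Fix $t>0$. Suppose $A$ is not positive definite, and take an eigenvector $e$ with
nonpositive eigenvalue and $b^\top e\le0$. Then $\mu(v+se)\le\mu(v)<t$ for all
small $v\perp e$ and all $s\ge0$, so $\{\mu<t\}$ has infinite volume. If $A$ is
positive definite, then $\det A\le\kappa(\theta)$, and $\{\mu<t\}$ is an ellipsoid
of volume
\[
\omega_d\,(2t+b^\top A^{-1}b)^{d/2}(\det A)^{-1/2}
\ge\omega_d(2t)^{d/2}\kappa(\theta)^{-1/2}.
\]
Taking $t=z_\alpha+Z$ completes the proof. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Part (a)}
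For $K\ge2$ we have $\lambda<1/2$, and $\E_\theta[S_\theta]=1$ by the moment
generating function of the $\chi^2$-distribution. Let
$\Xi=n\sum_i|Y_i-\bar Y|^2\sim\chi^2_{(K-1)d}$. The product e-posterior is
\[
\bar P(\theta\mid Y^K)=(1-2\lambda)^{-Kd/2}e^{-\lambda\Xi}\,
e^{-\lambda nK|\theta-\bar Y|^2}.
\]
Take the action $\bar Y$ and use $\sup_{x\ge0}xe^{-cx}=1/(ec)$. Since
$\E[e^{-\lambda\Xi}]=(1+2\lambda)^{-(K-1)d/2}$,
\[
\E_\theta[\bar R]\le\frac{(1+2\lambda)^{d/2}(1-4\lambda^2)^{-Kd/2}}{e\lambda nK}.
\]
With $4\lambda^2=1/(Kd)$ the numerator tends to $\sqrt e$, and the claim follows.

\paragraph{Part (b)}
Take $g_\theta$ from Example~\ref{ex:normal} or~\ref{ex:exp}. It has mean $0$ and
variance $1$ under $P_\theta$. In the normal case,
$\E_{\theta'}[g_\theta]=\frac12\kappa^{1/d}|\theta-\theta'|^2$. For an exponential
family, Taylor's theorem gives
\[
\E_{\theta'}[q_\theta]
=(\theta'-\theta)^2+V(\theta')-V(\theta)-V'(\theta)(\theta'-\theta)
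=\tfrac12\bigl(2+V''(\tilde\theta)\bigr)(\theta'-\theta)^2
\]
for some $\tilde\theta$ between $\theta$ and $\theta'$. By compactness, in both
cases there are $c,c'>0$ such that, for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:props}
g_\theta\ge-c,\qquad\E_{\theta'}[g_\theta^4]\le c,\qquad
\E_{\theta'}[g_\theta]\ge c'|\theta-\theta'|^2 .
\end{equation}
Moreover, as $\theta\to\theta'$, we have $\E_{\theta'}[g_\theta^2]\to1$ and
$\E_{\theta'}[g_\theta]\sim\frac12\kappa(\theta')^{1/d}|\theta-\theta'|^2$. Every
study uses the e-variable $S_\theta=1+g_\theta/c$.

\emph{The merging function.}
Let $z=z_\alpha>0$. For large $K$ define
\[
t(x)=zK^{-1/2}\min\{c(x-1),K^{1/3}\},\qquad
\Lambda(x_1,\dots,x_K)=\sum_i\log(1+t(x_i)).
\]
Then $|t|\le zK^{-1/6}$, and $\Lambda$ is symmetric and increasing. We claim that
for each $y>0$,
\begin{equation}\label{eq:valid}
\limsup_{K\to\infty}\ \sup\ \Pr\bigl(\Lambda(X_1,\dots,X_K)\ge y\bigr)
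\le1-\Phi(\sqrt{2y}),
\end{equation}
where the supremum is over all independent e-variables.

Take any sequence of such vectors, and let $s_K^2$ be the variance of $\Lambda$. We
have $\E[t(X_i)]\le0$ and, uniformly, $\log(1+t)=t-(\frac12+o(1))t^2$. Hence
\[
\E[\Lambda]\le-\bigl(\tfrac12-o(1)\bigr)\sum_i\E[t(X_i)^2]
\le-\bigl(\tfrac12-o(1)\bigr)s_K^2 .
\]
Pass to a subsequence with $s_K\to s\in[0,\infty]$. If $s$ is $0$ or $\infty$, the
probability in \eqref{eq:valid} tends to $0$ by Chebyshev's inequality. Otherwise
Lindeberg's theorem bounds its $\limsup$ by $1-\Phi(y/s+s/2)$, and
$y/s+s/2\ge\sqrt{2y}$. This proves \eqref{eq:valid}.

The right side of \eqref{eq:valid} is below $\alpha$ for every $y>z^2/2$. By a
diagonal argument there are $y_K\downarrow z^2/2$ such that
$F=\alpha^{-1}\one\{\Lambda\ge y_K\}$ is a symmetric merging function for all large
$K$. For the remaining $K$ take $F=1$. For large $K$, then, $\theta\in C_\alpha$
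exactly when $\Lambda<y_K$.

\emph{The volume.}
Let $\theta'$ be true, let $\theta=\theta'+K^{-1/4}v\in\Theta$, and write
$t=t(S_\theta(Y_1))$. By \eqref{eq:props}, truncation at $K^{1/3}$ changes the mean
of $g_\theta$ by at most $c/K$ and its second moment by at most $cK^{-2/3}$. So for
fixed $v$,
\[
K\E_{\theta'}[t]\to z\mu,\qquad K\E_{\theta'}[t^2]\to z^2,\qquad
\text{where }\mu=\tfrac12\kappa(\theta')^{1/d}|v|^2 .
\]
Thus $\Lambda$ tends in law to $N(z\mu-z^2/2,z^2)$, and
$P_{\theta'}(\theta\in C_\alpha)\to\Phi(z-\mu)$. Next,
$(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$. Markov's inequality and \eqref{eq:props}
therefore give, for large $K$,
\[
P_{\theta'}(\theta\in C_\alpha)\le e^{y_K}\bigl(\E_{\theta'}[(1+t)^{-1}]\bigr)^K
\le Ce^{-zc'|v|^2},
\]
with $C$ independent of $K$, $\theta'$ and $v$. By dominated convergence,
\[
K^{d/4}\,\E_{\theta'}[\vol C_\alpha]\to
\int\Phi\bigl(z-\tfrac12\kappa(\theta')^{1/d}|v|^2\bigr)\,dv
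=c_{d,\alpha}\,\kappa(\theta')^{-1/2},
\]
and the left side is bounded uniformly in $K$ and $\theta'$. \hfill$\Box$

\end{document}
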